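# The Price of Homogeneity: How far apart are the two relaxations of a combinatorial penalty?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homogeneous and non-homogeneous convex relaxations of a combinatorial penalty are usually compared through the set functions they preserve. We compare the relaxations themselves, with bounds that do not depend on the dimension. For subadditive penalties and finite $p$, the homogeneous $\ell_p$-relaxation determines the non-homogeneous one up to an explicit factor, about $1.35$ for $p=2$. This factor is sharp, and it is also the threshold of polynomial-time approximability for set-cover penalties. For $p=\infty$, a gap $\beta$ at the vertices of the cube allows a gap $\beta+\log\beta+o(1)$ on the whole cube, and no more. For arbitrary monotone penalties, a test on multiples of indicator vectors gives the gap within a factor $e$.

## 1 Introduction

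A structured sparsity prior can be described by a set function $F$ that assigns a cost to each support. After an $\ell_p$ term is added, there are two standard ways to convexify it. The *homogeneous* envelope $\Omega_p$ of Obozinski and Bach [13] is a latent group Lasso norm. The *non-homogeneous* envelope $\Theta_p$ [1, 4, 5] is the largest convex lower bound.

El Halabi, Bach and Cevher [4] compared the two through their *lower combinatorial envelopes*, which are the values of $\Omega_\infty$ and $\Theta_\infty$ at indicator vectors. By this measure, $\Theta_\infty$ retains every monotone $F$, while $\Omega_\infty$ retains a possibly much smaller function $F_-$. They also observed that $\Omega_\infty=\Theta_\infty$ on the unit cube when $F$ is submodular.

A regularizer is mostly evaluated away from indicator vectors, and there these results leave two possibilities open. Relaxations with the same lower combinatorial envelope might be far apart. Relaxations with very different lower combinatorial envelopes might be close once $p$ is finite. We therefore ask:

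> How much of the non-homogeneous relaxation is already determined by the homogeneous one?

Our contributions are the following.

- For subadditive $F$ and $p<\infty$, we show that the homogeneous relaxation determines $\Theta_p$ up to the factor $C_p$ that solves $C(1-e^{-C})^{p-1}=1$. This factor is optimal, and it is NP-hard to approximate $\Theta_p$ within any smaller one (Section 3.2).
- For $p=\infty$, we show that relaxations which agree at the vertices are within a factor $e$ on the cube. For subadditive $F\le\beta F_-$, the worst factor is $\beta+\log\beta+o(1)$ (Section 3.3).
- For every monotone $F$ and every $p$, we determine the largest ratio between the relaxations up to a factor $e$ (Section 4.1).
- We show that $\Theta_p$ is recovered exactly from a one-parameter family of homogeneous relaxations (Section 4.2).

To our knowledge, earlier bounds for these classes either grow with the dimension or require approximate submodularity (Remark 1). All proofs are in the Appendix.

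**Notation.** The ground set is $V=\{1,\dots,d\}$, the indicator vector of $A\subseteq V$ is $\mathbb 1_A$, and $\kappa(A)=\sum_{i\in A}\kappa_i$. Scalar functions and inequalities act on vectors coordinatewise. We take $p\in(1,\infty]$ and $\frac1p+\frac1q=1$. Logarithms are natural. For $p<\infty$ and $\eta\in\mathbb R^d_+$, we write
$$h_w(\eta)=\frac1p\sum_{i=1}^d\frac{|w_i|^p}{\eta_i^{p-1}},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. A superscript, as in $\Theta_p^F$, indicates the set function when needed.

## 2 Combinatorial penalties and their two envelopes

Throughout, $F:2^V\to[0,\infty]$ is monotone, $F(\emptyset)=0$, and $0<F(\{i\})<\infty$ for all $i$. It is *subadditive* if $F(A\cup B)\le F(A)+F(B)$ for all $A,B$.

The penalty to be relaxed is $F_p(w)=\frac1qF(\operatorname{supp}w)+\frac1p\|w\|_p^p$. For $p=\infty$, the last term is replaced by the constraint $\|w\|_\infty\le1$. Then $\Theta_p=F_p^{**}$, and $\Omega_p$ is the largest convex, positively homogeneous lower bound of $F_p$.

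### 2.1 Variational forms

We use the following known descriptions.

**Lemma 1** ([13], [4]). *We have*
$$\Omega_\infty(w)=\min\Big\{\sum_S\alpha_SF(S):\ \alpha\ge0,\ \sum_S\alpha_S\mathbb 1_S\ge|w|\Big\},\tag{1}$$
$$\Theta_\infty(w)=\min\big\{\mathbb E\,F(T):\ T\subseteq V\text{ random},\ \mathbb P(i\in T)\ge|w_i|\ \ \forall i\big\}\tag{2}$$
$$\phantom{\Theta_\infty(w)}=\sup\big\{\kappa^\top|w|-c:\ \kappa\ge0,\ \kappa(S)\le F(S)+c\ \ \forall S\subseteq V\big\},\tag{3}$$
*where $\min\emptyset=\infty$. For $p<\infty$,*
$$\Omega_p(w)=\inf_{\eta\ge0}\ h_w(\eta)+\tfrac1q\Omega_\infty(\eta),\qquad \Theta_p(w)=\inf_{\eta\in[0,1]^d}h_w(\eta)+\tfrac1q\Theta_\infty(\eta).\tag{4}$$
*For every $p$, $\Omega_p(w)=\max\{s^\top w:\|s_S\|_q^q\le F(S)\ \forall S\}$.*

The lower combinatorial envelopes are $\Theta_\infty(\mathbb 1_A)=F(A)$ and $\Omega_\infty(\mathbb 1_A)=F_-(A)$. By (1), $F_-$ is monotone and subadditive, and it has the same homogeneous envelopes as $F$. Functions with $F=F_-$ are called fractionally subadditive. Even for these, the two relaxations can differ.

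**Example 1 (Equal at the vertices only).** Let $d=4$, and let $F(A)$ be the fractional covering number of $A$ by the groups $\{1,2,4\},\{2,3\},\{1,3\}$. Then $F=F_-$. The vector $w=(1,1,1,\frac12)$ is half the sum of the three group indicators, and $\Omega_\infty(w)=\frac32$. However, $F(\{1,2,3\})=\frac32$ and $F(V)=2$, so $\Theta_\infty(w)=\frac74$.

### 2.2 The price of homogeneity

For $p<\infty$, the function $\Theta_p$ grows like $\|w\|_p^p$, while $\Omega_p$ is a norm. This difference has nothing to do with $F$, so we correct for it before comparing them.

**Definition 1 (Price of homogeneity).** For $p<\infty$, let
$$\overline\Omega_p(w)=\inf_{\eta\in[0,1]^d}h_w(\eta)+\tfrac1q\Omega_\infty(\eta).$$
Let $\overline\Omega_\infty$ be the restriction of $\Omega_\infty$ to $[-1,1]^d$. The *price of homogeneity* is
$$R_p(F)=\sup_{w\ne0}\ \Theta_p(w)/\overline\Omega_p(w),$$
where $w$ ranges over the domain of $\overline\Omega_p$.

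The function $\overline\Omega_p$ depends on $F$ only through $F_-$, and $\Omega_p\le\overline\Omega_p\le\Theta_p$. When $F_-$ is the cardinality, $\overline\Omega_2$ is the Berhu penalty [14].

**Remark 1 (Known bounds).** For submodular $F$, we have $R_p(F)=1$ [4]. For $\rho$-submodular $F$ in the sense of [4], Lemma 1 of [6] implies $R_p(F)\le1/\rho$. For subadditive $F$, the analysis of the greedy algorithm for prize-collecting set cover [12] gives $R_p(F)\le1+\log d$, through the duality in Corollary 1 below.

## 3 The price of homogeneity for subadditive penalties

A *set-cover penalty* charges $A$ the least total weight of a collection of given groups that covers $A$. These penalties underlie the latent group Lasso [13]. They are subadditive, and every subadditive $F$ is one of them, with all subsets as groups. The ratio $F/F_-$ is the integrality gap of set cover, which can be of order $\log d$.

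### 3.1 Rounding fractional covers

By (1) and (2), bounding $\Theta_\infty$ by $\Omega_\infty$ means turning a fractional cover into a random set with prescribed marginals.

**Lemma 2.** *Let $F$ be subadditive with $F\le\beta F_-$. Let $(\Lambda,\tau)$ be a random pair in $[0,\infty)\times(0,\infty]$, and put*
$$\psi(t)=1-\mathbb E\big[e^{-\Lambda t}\,\mathbf 1\{\tau>t\}\big].$$
*Then $\Theta_\infty(\psi(\eta))\le\mathbb E[\Lambda+\beta/\tau]\ \Omega_\infty(\eta)$ for all $\eta\ge0$.*

The proof combines independent rounding at rate $\Lambda$ [15] with rounding at a random threshold $\tau$ [2, 16]. A related split into heavily and lightly covered elements is used for partial covering in [3, 10].

Our bounds for $p=\infty$ need $\psi(t)\ge t$ on all of $[0,1]$, and neither ingredient gives this alone. Without the threshold, $\psi(1)<1$. Without independent rounding, the requirement forces $\mathbb E[1/\tau]=\infty$.

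### 3.2 Finite $p$

Let $C_p$ be the positive root of $C(1-e^{-C})^{p-1}=1$. It grows like $\log p$.

| $p$ | $3/2$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|
| $C_p$ | $1.197$ | $1.350$ | $1.583$ | $1.761$ |

**Theorem 1 (Sharp comparison).** *Let $p<\infty$.*

1. *Every subadditive $F$ satisfies $\overline\Omega_p\le\Theta_p\le C_p\,\overline\Omega_p$.*
2. *For every $\delta>0$, there are subadditive $F$ and $G$ with the same homogeneous envelopes, and $w\neq0$, such that $\Theta_p^F(w)\ge(C_p-\delta)\,\Theta_p^G(w)$.*
3. *If $p\le2$, every subadditive $F$ satisfies*
$$\max\big\{\Omega_p(w),\tfrac1p\|w\|_p^p\big\}\le\Theta_p(w)\le\Omega_p(w)+\tfrac1p\|w\|_p^p .$$

Thus the logarithmic gap between the lower combinatorial envelopes disappears at every fixed finite $p$. Part 2 shows that no other function built from the homogeneous envelope approximates $\Theta_p$ better in the worst case. Part 3 places $\Theta_2$ within a factor two of the elastic-net version of the latent group Lasso.

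For a set-cover penalty with groups $G_1,\dots,G_M$ and weights $c_j$, the function $\overline\Omega_p$ is given by a convex program with $d+M$ variables:
$$\overline\Omega_p(w)=\min\Big\{h_w(\eta)+\tfrac1q\sum_jc_j\alpha_j:\ \alpha\ge0,\ \eta\in[0,1]^d,\ \eta\le\sum_j\alpha_j\mathbb 1_{G_j}\Big\}.$$
Unless P = NP, no efficiently computable surrogate does better, whether or not it is convex.

**Theorem 2 (Hardness).** *Fix $p<\infty$ and $1\le C<C_p$. Given the groups of an unweighted set-cover penalty and a rational vector $w$, it is NP-hard to compute a number in $[\Theta_p(w)/C,\ \Theta_p(w)]$.*

The constant comes from the coverage curve $1-e^{-\lambda}$, as does the facility location threshold of Guha and Khuller [9].

### 3.3 The case $p=\infty$

Here the gap at the vertices is part of the price, since $R_\infty(F)\ge F(A)/F_-(A)$. It remains to see how much the rest of the cube can add. For $\beta\ge1$, define
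$$K(\beta)=\sup\{R_\infty(F):\ F\text{ subadditive},\ F\le\beta F_-\},$$
where the dimension is unrestricted.

**Theorem 3 (From the vertices to the cube).** *For all $\beta\ge1$,*
$$\beta+\log\beta\ \le\ K(\beta)\ \le\ 1+(e-1)\beta .$$
*Moreover, $K(\beta)=\beta+\log\beta+o(1)$ as $\beta\to\infty$, and $K(1)\ge3-2/e$.*

In particular, whenever the two lower combinatorial envelopes agree,
$$\Omega_\infty\le\Theta_\infty\le e\,\Omega_\infty\quad\text{on }[-1,1]^d,$$
and $e$ cannot be replaced by $2.26$. The lower bounds rest on an exact reformulation of $K(\beta)$ in which no set function appears.

**Proposition 1 (A first-passage problem).** *Let $K_m(\beta)$ be the infimum of $m\,\mathbb E[z_1+\beta y_1]$ over infinite exchangeable sequences $(z_j,y_j)\in\{0,1\}\times[0,1]$ that satisfy*
$$\mathbb P\Big(\sum_{j\le k}(z_j+y_j)<1\Big)\le1-\frac km,\qquad k=1,\dots,m.\tag{5}$$
*Then $K(\beta)=\sup_mK_m(\beta)$.*

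Theorem 3 also applies to prize-collecting covering, where element $i$ may be left uncovered at a cost $u_i$.

**Corollary 1.** *For a set-cover penalty $F$, the least $K$ such that*
$$\min_{A\subseteq V}\big[F(A)+K\,u(V\setminus A)\big]\le K\min_{\eta\in[0,1]^d}\big[\Omega_\infty(\eta)+u^\top(\mathbb 1_V-\eta)\big]\qquad\forall u\ge0$$
*is $R_\infty(F)$. Over set systems whose covering LP has integrality gap at most $\beta$ on every subset of the elements, its supremum is $\beta+\log\beta+o(1)$.*

An inequality of this form is called *Lagrangian multiplier preserving* [12]. Without the factor $K$ on the left, threshold rounding [2] gives the constant $\beta+1$. Preserving the multiplier therefore costs an additive $\log\beta+O(1)$ in the worst case.

## 4 The price of homogeneity for monotone penalties

We now drop subadditivity and allow infinite values of $F$.

### 4.1 A test on indicator vectors

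Theorem 1 shows that $F/F_-$ is not the right measure for finite $p$. The right one asks only that each element of a support be covered with a certain probability.

**Definition 2 (Combinatorial gap).** Let $\gamma_p(F)$ be the least $\gamma\in[1,\infty]$ such that
$$\Theta_\infty(\gamma^{1-q}\,\mathbb 1_A)\le\gamma\,F_-(A)\qquad\text{for all nonempty }A\subseteq V.$$

In words, each $A$ must admit a random set of expected cost at most $\gamma F_-(A)$ that contains each element of $A$ with probability at least $\gamma^{1-q}$. For $p=\infty$, this gives $\gamma_\infty(F)=\max_{A\neq\emptyset}F(A)/F_-(A)$. Using only the sets $A$ and $\emptyset$ shows that $\gamma_p\le\gamma_\infty^{1/q}$.

**Theorem 4 (General comparison).** *For every monotone $F$ and every $p\in(1,\infty]$, with $C_\infty=\infty$,*
$$\gamma_p(F)\ \le\ R_p(F)\ \le\ \min\{e,C_p\}\,\gamma_p(F).$$
*For $p=\infty$, the best constant on the right is exactly $K(1)$.*

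### 4.2 Fixed charges

The range function becomes submodular when a suitable constant is added on nonempty sets [1, 4]. For a general $F$, this device need not produce submodularity, but it still removes the price of homogeneity. Let $F^c(A)=F(A)+c$ for $A\ne\emptyset$, and $F^c(\emptyset)=0$.

**Proposition 2.**

1. *We have $\Theta_p^F=\sup_{c\ge0}\big(\Omega_p^{F^c}-c/q\big)$. If $L:\mathbb R^d\to\mathbb R$ is convex and differentiable and $\lambda>0$, then every minimizer of $L+\lambda\Theta_p^F$ minimizes $L+\lambda\Omega_p^{F^c}$ for some $c\ge0$.*
2. *If $F$ is finite and $F(A\cup\{i\})-F(A)\le M$ for all $A$ and $i$, then $R_p(F^c)=1$ for all $c\ge(d-1)M$. For $p=\infty$, the factor $d-1$ cannot be reduced.*

Every non-homogeneous estimate is thus a latent group Lasso estimate, with one extra scalar parameter that depends on the data.

### 4.3 Examples

We apply Theorem 4, for $p<\infty$, to the two families used in [4] to separate the relaxations. In both, $F_-$ is the cardinality.

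**Range function.** For $F(A)=\max A-\min A+1$, we have
$$(d/18)^{\frac{p-1}{p+1}}\le\gamma_p(F)\le d^{\frac{p-1}{p+1}}.$$
Hence the largest ratio of $\Theta_2$ to the Berhu penalty is of order $d^{1/3}$, although the lower combinatorial envelopes differ by a factor $d/2$.

**Down-monotone structures.** Let $\mathcal M$ be a down-closed family containing all singletons. Let $F(A)=|A|$ on $\mathcal M$ and $F=\infty$ elsewhere. Then $\gamma_p(F)=\chi^{p-1}$, where $\chi$ is the fractional covering number of $V$ by members of $\mathcal M$. For the dispersive penalty with disjoint groups of size $b$, we have $\chi=b$.

## 5 Conclusion

For a fixed finite $p$, the non-homogeneous relaxation can gain more than a constant factor over the homogeneous one only through a failure of subadditivity. The combinatorial gap measures this gain. For $p=\infty$, the gain on the cube is within a factor $e$ of the gain at the vertices.

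We have not found $K(1)$ in closed form. It is given by Proposition 1 and lies in $[3-2/e,\,e]$. Our comparisons also concern the values of the penalties, and penalties within a constant factor of each other may still select different supports.

## 6 Appendix

### 6.1 Rounding fractional covers (Proof of Lemma 2)

Let $\alpha$ be optimal in (1) for $\eta$. Given $(\Lambda,\tau)$, select each set $S$ independently with probability $1-e^{-\Lambda\alpha_S}$. Let $T$ be the union of the selected sets and of $H=\{i:\eta_i\ge\tau\}$.

Since $\sum_{S\ni i}\alpha_S\ge\eta_i$, we have $\mathbb P(i\in T)\ge\psi(\eta_i)$. Since $\mathbb 1_H\le\eta/\tau$,
$$F(H)\le\beta\,\Omega_\infty(\mathbb 1_H)\le(\beta/\tau)\,\Omega_\infty(\eta).$$
Given $(\Lambda,\tau)$, the selected sets have expected total cost at most $\Lambda\sum_S\alpha_SF(S)=\Lambda\,\Omega_\infty(\eta)$. Subadditivity and (2) complete the proof. ∎

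### 6.2 Finite $p$ (Proof of Theorems 1 and 2)

**Theorem 1, part 1.** Write $C=C_p$ and $\theta=1-e^{-C}$, so that $\theta^{1-p}=C$. By concavity, $1-e^{-Ct}\ge\theta t$ on $[0,1]$. Lemma 2 with $\Lambda=C$ and $\tau=\infty$ gives $\Theta_\infty(\theta\eta)\le C\,\Omega_\infty(\eta)$ for $\eta\in[0,1]^d$. By (4),
$$\Theta_p(w)\le h_w(\theta\eta)+\tfrac1q\Theta_\infty(\theta\eta)\le C\big(h_w(\eta)+\tfrac1q\Omega_\infty(\eta)\big).$$
Take the infimum over $\eta$. ∎

**Theorem 1, part 3.** The lower bound follows from (4). For $t>0$, we have $(1-e^{-t})^{-1}\le1+1/t$. As $p-1\le1$, this gives $(1-e^{-t})^{1-p}\le1+t^{1-p}$. Lemma 2 with $\Lambda=1$ and $\tau=\infty$ then yields, for every $\eta\ge0$,
$$\Theta_p(w)\le h_w(1-e^{-\eta})+\tfrac1q\Omega_\infty(\eta)\le\tfrac1p\|w\|_p^p+h_w(\eta)+\tfrac1q\Omega_\infty(\eta).$$
Take the infimum over $\eta$. ∎

Both negative results follow from one estimate. Let $g_\varepsilon(\lambda)=(1-e^{-\lambda}+\varepsilon)^{1-p}$ and $a=-1/g_0'(C_p)>0$. The function $ag_0(\lambda)+\lambda$ is convex and stationary at $C_p$, so its minimum is $(a+1)C_p$.

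Given $k>0$, let $w^{(k)}$ be the positive constant vector with $\frac1p\|w^{(k)}\|_p^p=ak/q$. Taking $\eta=\mathbb 1_V$ in (4) shows that
$$F(V)\le k\quad\Longrightarrow\quad\Theta_p^F(w^{(k)})\le(a+1)k/q.\tag{6}$$

**Lemma 3.** *For every $\delta>0$ there is $\varepsilon>0$ with the following property. Let $F$ be an unweighted set-cover penalty in which, for every $\ell\ge0$, any $\ell$ groups cover at most $(1-e^{-\ell/k}+\varepsilon)d$ elements. Then*
$$\Theta_p^F(w^{(k)})\ge(C_p-\delta)(a+1)k/q.$$

*Proof.* Fix $\eta\in[0,1]^d$, let $T$ be optimal in (2) for $\eta$, and put $\lambda=\mathbb E F(T)/k$. The set $T$ is covered by $F(T)$ groups, so Jensen's inequality gives
$$\frac1d\sum_i\eta_i\le\frac{\mathbb E|T|}d\le1-e^{-\lambda}+\varepsilon .$$
By convexity of $t\mapsto t^{1-p}$, it follows that
$$h_{w^{(k)}}(\eta)+\tfrac1q\Theta_\infty(\eta)\ge\tfrac kq\big(ag_\varepsilon(\lambda)+\lambda\big).$$
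Only $\lambda\le(a+1)C_p$ needs to be considered. On this compact interval, the continuous functions $ag_\varepsilon(\lambda)+\lambda$ increase to $ag_0(\lambda)+\lambda$ as $\varepsilon\downarrow0$. Their minima therefore converge to $(a+1)C_p$. ∎

**Theorem 1, part 2.** We use a classical integrality gap instance. Let $V$ consist of the $k$-element subsets of $\{1,\dots,k^2\}$, with groups $G_j=\{B\in V:j\in B\}$. Let $F$ be the unweighted set-cover penalty, and let $G=F_-$. Giving weight $1/k$ to each group shows that $G(V)\le k$.

The fraction of $V$ missed by $\ell$ distinct groups is
$$\prod_{j=0}^{k-1}\Big(1-\frac{\ell}{k^2-j}\Big)_+\ \ge\ \Big(1-\frac{\ell/k}{k-1}\Big)_+^k .$$
As $k\to\infty$, $(1-\frac{x}{k-1})_+^k\to e^{-x}$ uniformly in $x\ge0$. So for large $k$, Lemma 3 applies to $F$, while (6) applies to $G$. ∎

**Theorem 2.** We use Feige's theorem [7] in the form given in [8]. For all $c_0,\varepsilon'>0$, given a set system and an integer $k$, it is NP-hard to distinguish between the following cases:

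- some $k$ groups cover $V$;
- for every $\ell\le c_0k$, any $\ell$ groups cover at most a fraction $1-(1-1/k)^\ell+\varepsilon'$ of $V$.

Choose $\delta>0$ with $C<C_p-\delta$, and take $\varepsilon$ from Lemma 3. Set $\varepsilon'=\varepsilon/2$, and choose $c_0$ with $e^{-c_0}\le\varepsilon$.

Instances with bounded $k$ can be solved by enumeration. We may therefore assume that $k$ is large enough that $(1-1/k)^\ell\ge e^{-\ell/k}-\varepsilon/2$ for all $\ell$.

In the first case, (6) applies. In the second case, Lemma 3 applies, its hypothesis being trivial for $\ell>c_0k$. The two bounds on $\Theta_p(w^{(k)})$ are separated by the factor $C_p-\delta>C$.

Finally, (4) gives $\Theta_p(w)\le\Theta_p(tw)\le t^p\Theta_p(w)$ for $t\ge1$. So $w^{(k)}$ may be replaced by a nearby rational constant vector. ∎

### 6.3 Reduction to exchangeable sequences (Proof of Proposition 1)

**Proof that $K(\beta)\le\sup_mK_m(\beta)$.** Let $F\le\beta F_-$ be subadditive. Both envelopes are finite and polyhedral on the cube, so it suffices to consider rational $\eta\in[0,1]^d$.

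An optimal vertex $\alpha$ in (1) is rational. Let $m$ be a common denominator of $\alpha$ and $\eta$, and form a list $S_1,\dots,S_N$ in which each $S$ occurs $m\alpha_S$ times. Given an exchangeable sequence satisfying (5), put
$$T=\Big\{i:\sum_{j:\,i\in S_j}(z_j+y_j)\ge1\Big\}.$$
Element $i$ lies in at least $m\eta_i$ sets of the list, so $\mathbb P(i\in T)\ge\eta_i$.

The elements of $T$ outside $\bigcup_{j:z_j=1}S_j$ are fractionally covered with the weights $y_j$. Hence $F(T)\le\sum_j(z_j+\beta y_j)F(S_j)$. Taking expectations gives
$$\Theta_\infty(\eta)\le m\,\mathbb E[z_1+\beta y_1]\ \Omega_\infty(\eta).$$

**Proof that $K_m(\beta)\le K(\beta)$.** For $n\ge m$, let $V$ consist of the sets $B\subseteq\{1,\dots,n\}$ with $1\le|B|\le m$. Define
$$F(A)=\min\Big\{\sum_{j=1}^n(z_j+\beta y_j):\ z\in\{0,1\}^n,\ y\in[0,1]^n,\ z(B)+y(B)\ge1\ \ \forall B\in A\Big\}.$$
This function is monotone and subadditive.

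Let $\phi(\eta)=\min\{\sum_jy_j:\ y\ge0,\ y(B)\ge\eta_B\ \forall B\in V\}$. Then $\phi(\mathbb 1_A)\le F(A)\le\beta\phi(\mathbb 1_A)$. Since $\phi$ is monotone and sublinear, (1) gives $\phi\le\Omega_\infty$. Hence $F\le\beta F_-$.

Each group $G_j=\{B\in V:j\in B\}$ has $F(G_j)\le1$. The vector $\eta=\frac1m\sum_j\mathbb 1_{G_j}$ has coordinates $\eta_B=|B|/m\le1$ and satisfies $\Omega_\infty(\eta)\le n/m$.

Let $T$ be optimal in (2) for $\eta$, let $(z,y)$ be optimal for $F(T)$, and permute the $n$ indices uniformly at random. This produces an exchangeable sequence of length $n$ that satisfies (5), with
$$m\,\mathbb E[z_1+\beta y_1]=\frac mn\,\Theta_\infty(\eta)\le K(\beta).$$
Pad these sequences with zeros and let $n\to\infty$. The space $(\{0,1\}\times[0,1])^{\mathbb N}$ is compact, so a subsequence converges in law. The limit is exchangeable and obeys the same bound on the expectation. It also satisfies (5), because the events in (5) are open. ∎

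### 6.4 The case $p=\infty$ (Proof of Theorem 3 and Corollary 1)

By Lemma 2, $K(\beta)\le\mathbb E[\Lambda+\beta/\tau]$ whenever
$$\mathbb E\big[e^{-\Lambda t}\,\mathbf 1\{\tau>t\}\big]\le1-t\qquad\text{for all }t\in[0,1].\tag{7}$$

**Upper bound for all $\beta$.** Take $\Lambda=1$, and let $\tau$ have density $te^t$ on $(0,1)$. Then $\mathbb P(\tau>t)=e^t(1-t)$, so (7) holds with equality. Also $\mathbb E[1/\tau]=e-1$. Thus $K(\beta)\le1+(e-1)\beta$.

**Upper bound for large $\beta$.** Fix $\varepsilon>0$ and put $L=\log\beta+\varepsilon$. Let $\xi$ be a standard exponential variable, and take
$$\Lambda=(L-\xi)_+,\qquad\tau=\frac{\beta}{\beta+\xi}.$$
Then $\mathbb E\Lambda=L-1+e^{-L}$ and $\mathbb E[\beta/\tau]=\beta+1$.

To verify (7), let $t_1=\beta/(\beta+L)$. Since $t_1L=L-o(1)$, for all large $\beta$ we have
$$(L+1)e^{-t_1L}\le\frac{L}{\beta+L}=1-t_1,\tag{8}$$
as the ratio of the two sides tends to $e^{-\varepsilon}$.

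For $t\in[t_1,1]$, the event $\{\tau>t\}$ equals $\{\xi<x\}$, where $x=\beta(1-t)/t\le L$. The left side of (7) is then
$$\int_0^xe^{-tL-(1-t)s}\,ds\le xe^{-t_1L}\le(1-t)(\beta+L)e^{-t_1L}\le1-t,$$
where the last step uses (8).

For $t\in[0,t_1]$, consider the convex function $t\mapsto\mathbb Ee^{-\Lambda t}$. It equals $1$ at $0$. At $t_1$ it is at most $Le^{-t_1L}+e^{-L}\le1-t_1$, by (8). It is therefore at most $1-t$ on $[0,t_1]$.

So (7) holds, and $K(\beta)\le\beta+\log\beta+\varepsilon+1/\beta$ for all large $\beta$.

For the two lower bounds, fix an infinite exchangeable sequence satisfying (5). By de Finetti's theorem [11], it is i.i.d. conditionally on a random law $\mu$.

**Lower bound $\beta+\log\beta$.** Let $m>\beta$. The case $k=m$ of (5) gives $\mathbb E\big[\mu(z=0,\,y<1/m)^m\big]=0$. Hence
$$x_j=(1-z_j)(y_j-1/m)\ge0\quad\text{almost surely}.$$
Put $s=m\,\mathbb E[z_1+\beta x_1]$. Since $y_1\ge(1-z_1)/m+x_1$ and $\mathbb Ez_1\le s/m$,
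$$m\,\mathbb E[z_1+\beta y_1]\ge\beta+(1-\beta/m)\,s.\tag{9}$$

We bound $s$ from below by estimating the mean of $Q=\prod_{j\le m}(1-z_j)e^{-\beta x_j}$ in two ways. Conditional independence and Jensen's inequality give
$$(\mathbb EQ)^{1/m}\ge\mathbb E\big[(1-z_1)e^{-\beta x_1}\big]\ge1-s/m .$$

Next, let $Z$ be the event $z_1=\dots=z_m=0$, and let $X=\sum_{j\le m}x_j$. On $Z\cap\{X<1-k/m\}$, we have $\sum_{j\le k}(z_j+y_j)\le k/m+X<1$. Applying (5) and rounding $u$ up to a multiple of $1/m$, we get
$$\mathbb P(Z\cap\{X<u\})\le u+1/m\qquad\text{for all }u\ge0.$$
Therefore
$$\mathbb EQ=\int_0^\infty\beta e^{-\beta u}\,\mathbb P(Z\cap\{X<u\})\,du\le\frac1\beta+\frac1m .$$

The two estimates give $s\ge m\big(1-(1/\beta+1/m)^{1/m}\big)$, and the right side tends to $\log\beta$ as $m\to\infty$. By (9) and Proposition 1, $K(\beta)\ge\beta+\log\beta$.

**Lower bound for $\beta=1$.** Put $u_j=\min\{1,z_j+y_j\}$, and define
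$$\pi=\mathbb P(u_1=1\mid\mu),\qquad v=\mathbb E[u_1\mathbf 1\{u_1<1\}\mid\mu],\qquad P_k=\mathbb P(u_1+\dots+u_k<1\mid\mu).$$
The objective is at least $m\,\mathbb E[\pi+v]$. Condition (5) gives
$$\bar\pi:=\mathbb E\pi\ge\frac1m,\qquad P_m=0\ \text{ a.s.},\qquad\mathbb E\sum_{k=0}^{m-1}P_k\le\frac{m+1}2 .$$

Suppose $\pi<1$. Then $P_k=(1-\pi)^kP_k'$, where $P'_k$ is the same probability for steps conditioned to be less than $1$. These steps have mean $v/(1-\pi)$. Their partial sums reach $1$ within $m$ steps, at an expected time $\sum_{k=0}^{m-1}P_k'$. Wald's identity gives
$$v\sum_{k=0}^{m-1}P_k'\ge1-\pi.$$
Both $(1-\pi)^k$ and $P_k'$ are nonincreasing in $k$, so Chebyshev's sum inequality yields
$$v\sum_{k=0}^{m-1}P_k\ \ge\ \frac1m\sum_{k=1}^m(1-\pi)^k\ \ge\ r(\pi)^2,\qquad r(\pi):=\Big(\frac1m\sum_{k=2}^m(1-\pi)^k\Big)^{1/2}.$$
This also holds when $\pi=1$.

The function $r$ is convex, being a Euclidean norm of the nonnegative convex functions $(1-\pi)^{k/2}$, $k\ge2$. The Cauchy–Schwarz and Jensen inequalities give
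$$\frac{m+1}2\,\mathbb Ev\ge(\mathbb E\,r(\pi))^2\ge r(\bar\pi)^2.$$
Hence
$$m\,\mathbb E[\pi+v]\ge m\bar\pi+\frac2{m+1}\sum_{k=2}^m(1-\bar\pi)^k .$$
The right side is nondecreasing in $\bar\pi$, since its derivative is at least $m-\frac2{m+1}\sum_{k=1}^mk=0$. At $\bar\pi=1/m$, it tends to $1+2(1-1/e)$ as $m\to\infty$. Thus $K(1)\ge3-2/e$. ∎

**Corollary 1.** With $\kappa=Ku$, the stated inequality rearranges to
$$\kappa^\top\eta-\max_A[\kappa(A)-F(A)]\le K\,\Omega_\infty(\eta)\qquad\forall\kappa\ge0,\ \eta\in[0,1]^d.$$
By (3), this says that $\Theta_\infty\le K\,\Omega_\infty$ on the cube.

For a set-cover penalty, $F_-(A)$ is the value of the covering LP for $A$. So the integrality gap hypothesis is $F\le\beta F_-$. Set-cover penalties are exactly the subadditive ones, and Theorem 3 applies. ∎

### 6.5 Monotone penalties (Proof of Theorem 4)

**Upper bound.** Suppose $\gamma=\gamma_p(F)$ is finite, and put $\theta=\gamma^{1-q}$. Given $\eta\in[0,1]^d$, draw $T$ optimally for $\Theta_\infty^{F_-}(\eta)$. Then, given $T$, draw $T'$ optimally for $\Theta_\infty^F(\theta\mathbb 1_T)$. We have $\mathbb P(i\in T')\ge\theta\eta_i$ and $\mathbb EF(T')\le\gamma\,\mathbb EF_-(T)$. Therefore
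$$\Theta_\infty^F(\theta\eta)\le\gamma\,\Theta_\infty^{F_-}(\eta).$$
For $p=\infty$, we have $\theta=1$. For $p<\infty$, we have $h_w(\theta\eta)=\gamma h_w(\eta)$. In both cases $\Theta_p^F\le\gamma\,\Theta_p^{F_-}$, and so $R_p(F)\le\gamma R_p(F_-)$.

The function $F_-$ is subadditive and equals its own homogeneous lower combinatorial envelope. Theorem 1 gives $R_p(F_-)\le C_p$. Formula (4) and Theorem 3 give
$$R_p(F_-)\le R_\infty(F_-)\le K(1)\le e.$$
For $p=\infty$, the functions with $F=F_-$ show that $K(1)$ cannot be improved.

**Lower bound.** For $p=\infty$, evaluate the ratio at indicator vectors.

Let $p<\infty$, suppose $R=R_p(F)$ is finite, and put $\theta=R^{1-q}$, so that $R\theta^p=\theta$. Assume for contradiction that $\Theta_\infty(\theta\mathbb 1_A)>R\,F_-(A)$ for some $A$. Then some pair $(\kappa,c)$ feasible in (3) satisfies
$$\theta\kappa(A)-c>R\,F_-(A).$$
Let $w_i=\theta\kappa_i^{1/p}$ for $i\in A$, and $w_i=0$ otherwise. By (3), (4) and Young's inequality,
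$$\Theta_p(w)\ge\sum_{i\in A}\kappa_i^{1/q}w_i-\frac cq=\frac{\theta\kappa(A)}p+\frac{\theta\kappa(A)-c}q>\frac{\theta\kappa(A)}p+\frac{R\,F_-(A)}q .$$
The last expression equals $R\big(h_w(\mathbb 1_A)+\frac1q\Omega_\infty(\mathbb 1_A)\big)$, which is at least $R\,\overline\Omega_p(w)$. This contradicts the definition of $R$. Hence $\gamma_p(F)\le R$. ∎

### 6.6 Fixed charges (Proof of Proposition 2)

**Part 1.** Maximizing separately over each support gives $F_p^*(s)=\frac1q\max_S\big(\|s_S\|_q^q-F(S)\big)$. Hence
$$\Theta_p^F(w)=\sup\big\{s^\top w-c/q:\ c\ge0,\ \|s_S\|_q^q\le F^c(S)\ \ \forall S\big\}.$$
For fixed $c$, the maximum over $s$ is $\Omega_p^{F^c}(w)-c/q$, by Lemma 1. This proves the identity.

If $s\in\partial\Theta_p^F(w)$, then $s$ and $c=qF_p^*(s)$ attain this supremum, so $s\in\partial\Omega_p^{F^c}(w)$. At a minimizer $w$ of $L+\lambda\Theta_p^F$, apply this to $s=-\nabla L(w)/\lambda$.

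**Part 2.** Let $\eta\in[0,1]^d$ have a coordinate $\eta_j=1$. Among the optimal pairs $(\kappa,c_0)$ in (3) for $\Theta_\infty^F(\eta)$, choose one that minimizes $\kappa(V)$. Call $S$ *tight* if $\kappa(S)=F(S)+c_0$.

If $\kappa_i>0$, then some tight set $S$ omits $i$. Otherwise we could lower $\kappa_i$ and $c_0$ by the same small amount, keeping feasibility and not lowering the objective. Feasibility at $S\cup\{i\}$ then gives $\kappa_i\le M$.

Thus $\kappa\le M\mathbb 1_V$. If $\kappa\ne0$, there is a tight set $S\ne V$, and $c_0\le\kappa(S)\le(d-1)M$. If $\kappa=0$, then $c_0=0$.

For $c\ge(d-1)M$, the vector $\kappa'=\kappa+(c-c_0)\mathbb 1_{\{j\}}$ is nonnegative and satisfies $\kappa'(S)\le F^c(S)$ for all $S$. Therefore
$$\Omega_\infty^{F^c}(\eta)\ge\kappa'^\top\eta=\Theta_\infty^F(\eta)+c\ge\Theta_\infty^{F^c}(\eta).$$
For $t\in[0,1]$, convexity gives $\Theta_\infty^{F^c}(t\eta)\le t\,\Theta_\infty^{F^c}(\eta)\le\Omega_\infty^{F^c}(t\eta)$. The two envelopes thus agree on the cube, and $R_p(F^c)=1$ for every $p$.

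For sharpness, let $d\ge2$ and $0<\varepsilon<M$, and take $F(A)=\varepsilon|A|+(M-\varepsilon)\mathbf 1\{A=V\}$. Cover $V$ by its subsets of size $d-1$, each with weight $1/(d-1)$. Agreement of the two envelopes of $F^c$ at $\mathbb 1_V$ then requires $c\ge(d-1)(M-\varepsilon)$. ∎

### 6.7 Computations for Section 4.3

Write $\theta=\gamma^{1-q}$, and note that $2q-1=\frac{p+1}{p-1}$.

**Range function.** Let $|A|=k$. If $\theta k\le1$, a random set with at most one element has marginals $\theta\mathbb 1_A$ and expected cost $\theta k\le\gamma k$. Otherwise, take $V$ with probability $\theta$ and $\emptyset$ with probability $1-\theta$, at expected cost $\theta d\le\theta^2dk$. So $\gamma$ satisfies Definition 2 as soon as $\theta^2d\le\gamma$, that is, $\gamma^{2q-1}\ge d$.

Conversely, suppose $\gamma$ satisfies Definition 2, and let $k=\lceil2/\theta\rceil\le3/\theta$. If $k>d$, then $\gamma^{2q-1}\ge1/\theta>d/3$.

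Otherwise, let $A$ consist of $k$ points with spacing $\lfloor d/k\rfloor$. Every set $T$ has $F(T)\ge\lfloor d/k\rfloor(|T\cap A|-1)$, so
$$\gamma k\ge\Theta_\infty(\theta\mathbb 1_A)\ge\lfloor d/k\rfloor(\theta k-1)\ge\frac d{2k}.$$
Hence $\gamma\ge d\theta^2/18$, that is, $\gamma^{2q-1}\ge d/18$.

**Down-monotone structures.** By (2), $\Theta_\infty(\theta\mathbb 1_V)$ is finite exactly when $\theta\chi\le1$. In that case, deleting elements from a feasible random set gives marginals exactly $\theta\mathbb 1_A$, at expected cost $\theta|A|\le\gamma F_-(A)$. The condition in Definition 2 is therefore $\gamma^{1-q}\chi\le1$, that is, $\gamma\ge\chi^{p-1}$. ∎
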